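\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.44in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib,hyperref}

\def\x{\bm{x}}
\def\y{\bm{y}}
\def\pr{\mathrm{pr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A short proof of Wilks' theorem for Fr\'echet means\\ on open books}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical likelihood (EL) tests a hypothesis by asking how much the sample must be reweighted in order to satisfy it. For the Fr\'echet mean on an open book, Bharath, Le, Yan and Wood showed that the EL statistic tends to a chi-square law when the mean is non-sticky or sticky, and to a mixture of two such laws when it is half-sticky. We give a short proof that treats the three cases together and never locates the optimal weights. One explicit vector bounds the likelihood from above, through the inequality of arithmetic and geometric means, and from below, by supplying feasible weights. The two bounds agree to second order. The only limit theorems needed are the law of large numbers and the central limit theorem; in particular, the Euclidean Wilks' theorem is not assumed. The moment condition is unchanged, and covariance matrices may be singular.
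\end{abstract}

\section{Introduction}
\subsection{Background and motivation}
The Fr\'echet mean of a distribution on a metric space is the point that minimises expected squared distance. Near a singularity of the space it can behave quite differently from a Euclidean mean. The basic example is the open book, a union of $p$-dimensional half-spaces that share their boundary, called the spine. It models the phylogenetic treespace of \citet{BHV} near a stratum of codimension one. \citet{Hotz} found three regimes for the mean on an open book, known as non-sticky, sticky and half-sticky, each with its own central limit theorem.

Empirical likelihood (EL) gives tests and confidence regions for a Euclidean mean from a statistic with a chi-square limit \citep{Owen90,Owen01}. \citet{BLYW} extended the method to the open book. Their main result, Theorem 4.1 of that paper, is a Wilks' theorem: under second moments, the limits in the three regimes are $\chi^2_p$, $\chi^2_{p-1}$, and the equal mixture of these two laws.

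Their proof takes Owen's Euclidean theorem as given. On the spine, where the likelihood involves inequality constraints, it then reduces the problem to several problems with equality constraints. The sticky case is handled by expanding a Lagrange multiplier and the optimal weights. The half-sticky case uses a separate consistency theorem for fixed alternatives, which in turn rests on the noncentral chi-square limit under local alternatives.

General EL theory offers other routes. Chi-square mixtures at a boundary go back to \citet{Chernoff}, and were obtained for EL with moment inequalities by \citet{ElBarmi} and \citet{Canay}. For equality constraints, \citet[Lemma 5.2]{PS} condense Owen's argument into a deterministic inequality. They show that the origin is interior to the convex hull of the data, bound the multiplier, and expand it. \citet{DGN} and \citet{Namkoong} work with the weights instead of the multiplier. Theorem 1 of the latter paper is the general result closest to ours. It assumes a nonsingular covariance matrix, and is proved by approximating the cost of moving the sample mean to each nearby point and then minimising that cost over the null set.

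\subsection{Contributions}
We prove the Wilks' theorem of \citet{BLYW}, stated below as Theorem \ref{thm:wilks}, without using any of these results. We write down numbers $t_1,\ldots,t_n$ such that, with probability tending to one, the EL ratio $\mathcal R_n$ satisfies
\begin{equation}
\label{eq:idea}
\prod_{i=1}^n(1-t_i)e^{t_i}\;\leqslant\;\mathcal R_n\;\leqslant\;\prod_{i=1}^n\frac1{1+t_i},
\qquad\text{and}\qquad \sum_{i=1}^nt_i=\sum_{i=1}^nt_i^2 .
\end{equation}
To second order both products equal $\exp(-\frac12\sum_it_i^2)$, and the limit law of $\sum_it_i^2$ can be read off from the central limit theorem.

Since the $t_i$ are explicit, there is no convex hull condition to verify and no multiplier equation to solve or expand. Since the upper bound holds for all feasible weights at once, there is no optimiser to localise and no approximation to make uniform over a neighbourhood. The three regimes differ only in the number of coordinates used and in whether the last one is replaced by its positive part. The same argument gives the limit for covariance matrices of any rank.

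The ingredients of \eqref{eq:idea} are known. The upper bound is weak duality for EL; the one-line derivation that we use appears, for a scalar equality constraint, in \citet[Lemma A.9]{Gao}. For equality constraints, the weights behind the lower bound are those of Euclidean likelihood \citep{Owen91,Owen01}. Our contribution is to use a single vector in both bounds, in the presence of inequality constraints, and to show that this suffices for the whole theorem. The higher-order bootstrap result of \citet[Theorem 5.1]{BLYW} is a separate statement and is not treated here.

\section{Empirical likelihood under linear constraints}
\label{sec:euclid}
This section states the only fact about EL that we need. It involves neither probability nor the open book. Call $(p_i)=(p_1,\ldots,p_n)$ a \emph{weight vector} if $p_i\geqslant0$ and $\sum_ip_i=1$. For a set $\Omega$ of weight vectors, put
\[
\mathcal R(\Omega):=\sup_{(p_i)\in\Omega}\;\prod_{i=1}^n(np_i),\qquad \mathcal R(\emptyset):=0 .
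\]
For example, the EL ratio for a Euclidean mean $x$, given data $x_1,\ldots,x_n$, arises when $\Omega$ is defined by $\sum_ip_ix_i=x$.

\begin{lemma}[Two-sided bound]
\label{lem:bound}
Let $t_1,\ldots,t_n$ be real numbers with $\delta:=\max_i|t_i|\leqslant1/2$, and put $Q:=\sum_it_i^2$. Suppose that
\begin{enumerate}
\item[(a)] $\sum_it_i=Q$;
\item[(b)] $\sum_ip_it_i\leqslant0$ for every $(p_i)\in\Omega$;
\item[(c)] the weight vector proportional to $(1-t_1,\ldots,1-t_n)$ belongs to $\Omega$.
\end{enumerate}
Then $|-2\log\mathcal R(\Omega)-Q|\leqslant2\delta Q$.
\end{lemma}

\begin{remark}
The hypotheses describe a least-squares projection. Suppose that $\Omega$ consists of the weight vectors in a closed convex cone of $\mathbb R^n$, and that $(1-t_i)$ is the point of this cone nearest to $(1,\ldots,1)$. If $\delta\leqslant 1/2$, then (a)--(c) follow from the decomposition of \citet{Moreau}. This motivates our choice of the $t_i$, but we shall verify the hypotheses directly.
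\end{remark}

\section{The open book}
\subsection{Background}
Our notation follows \citet{Hotz} and \citet{BLYW}. Fix $p\geqslant1$ and $\ell\geqslant3$. The open book $M$ consists of $\ell$ copies $L_1,\ldots,L_\ell$ of $\mathbb R_{\geqslant0}\times\mathbb R^{p-1}$, the \emph{pages}, whose boundaries are identified to form the \emph{spine} $S\cong\mathbb R^{p-1}$. We write $L_k^o=L_k\setminus S$. A point of page $j$ is denoted by $\x=(x,j)$, where $x=(x^{(0)},x^{(1)})$ with $x^{(0)}\geqslant0$ and $x^{(1)}\in\mathbb R^{p-1}$. For such a point set
\[
P_s(\x):=x^{(1)},\qquad
h_k(\x):=\begin{cases}\phantom{-}x^{(0)}&\text{if }j=k,\\-x^{(0)}&\text{if }j\neq k,\end{cases}
\qquad F_k(\x):=\big(h_k(\x),P_s(\x)\big).
\]
Thus $P_s$ projects onto the spine, and the \emph{folding map} $F_k:M\to\mathbb R^p$ lays all the other pages opposite page $k$. The function $h_k$ is written $\langle F_k,e_k\rangle$ in \citet{BLYW}. The metric on $M$ is
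\begin{equation}
\label{eq:metric}
d\big((x,k),\y\big)=\|x-F_k(\y)\| .
\end{equation}

\subsection{The Fr\'echet mean and its three regimes}
Let $\x_1,\x_2,\ldots$ be independent with distribution $\mu$ on $M$. As in \citet{BLYW}, we assume throughout that $\mu(L_k^o)>0$ for every $k$, and that $\mu$ has a finite second moment on the spine and on each page. The latter condition is equivalent to
\begin{equation}
\label{eq:moment}
E\|F_1(\x_1)\|^2<\infty .
\end{equation}
The Fr\'echet mean $\x_0$ is the minimiser of $\x\mapsto E\,d(\x,\x_1)^2$. It exists and is unique because $M$ is a complete CAT(0) space \citep[Proposition 4.3]{Sturm}.

We recall the description of $\x_0$ due to \citet{Hotz}, with its derivation. Put $a_k:=E\,h_k(\x_1)$ and $b:=E\,P_s(\x_1)$. By \eqref{eq:metric}, on page $k$ the function being minimised is $\|x-(a_k,b)\|^2$ plus a constant, so its minimiser over $L_k$ is $(\max(a_k,0),b)$. Hence a mean in $L_k^o$ has coordinates $(a_k,b)$. A mean on the spine lies in every page, so it has coordinates $(0,b)$ and every $a_j\leqslant0$. For $j\neq k$, the function $h_j+h_k$ is zero on $L_j\cup L_k$ and negative elsewhere, so $a_j+a_k<0$. There are therefore three possibilities:
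\begin{enumerate}
\item[(i)] \emph{non-sticky}: $\x_0=(x_0,k)\in L_k^o$ and $x_0=E\,F_k(\x_1)$;
\item[(ii)] \emph{sticky}: $\x_0\in S$, $P_s(\x_0)=b$, and $a_j<0$ for all $j$;
\item[(iii)] \emph{half-sticky}: $\x_0\in S$, $P_s(\x_0)=b$, $a_k=0$ for one $k$, and $a_j<0$ for all $j\neq k$.
\end{enumerate}

\section{Empirical likelihood on the open book}
\subsection{Off and on the spine}
The EL ratio of \citet{BLYW} at $\x\in M$ is $\mathcal R_n(\x):=\mathcal R(\Omega_n(\x))$, where $\Omega_n(\x)$ consists of the weight vectors that make $\x$ the Fr\'echet mean of the reweighted sample. For $\x=(x,k)\in L_k^o$ the constraint is
\begin{equation}
\label{eq:off}
\sum_{i=1}^np_iF_k(\x_i)=x .
\end{equation}
For $\x\in S$ the constraints are
\begin{equation}
\label{eq:on}
\sum_{i=1}^np_iP_s(\x_i)=P_s(\x),\qquad\quad \sum_{i=1}^np_ih_j(\x_i)\leqslant0,\quad j=1,\ldots,\ell .
\end{equation}

\subsection{Asymptotic results}
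Let $q$ and $q_k$ be the ranks of the covariance matrices of $P_s(\x_1)$ and $F_k(\x_1)$, so that $q_k\in\{q,q+1\}$. We interpret $\chi^2_0$ as the point mass at zero.

\begin{theorem}[Wilks' theorem on open books]
\label{thm:wilks}
Assume \eqref{eq:moment}. As $n\to\infty$, the statistic $-2\log\mathcal R_n(\x_0)$ converges in distribution to
\begin{enumerate}
\item[(i)] $\chi^2_{q_k}$, if $\x_0$ is non-sticky and lies in $L_k^o$;
\item[(ii)] $\chi^2_q$, if $\x_0$ is sticky;
\item[(iii)] the equal mixture of $\chi^2_{q_k}$ and $\chi^2_q$, if $\x_0$ is half-sticky with $a_k=0$.
\end{enumerate}
In particular, when the covariance matrices concerned are nonsingular, the limits are $\chi^2_p$, $\chi^2_{p-1}$, and the equal mixture of $\chi^2_p$ and $\chi^2_{p-1}$.
\end{theorem}

\begin{remark}
The last sentence is Theorem 4.1 of \citet{BLYW}. Nonsingularity is stated there only in part (i), but the theorem above shows that it is also needed for the degrees of freedom given in the other two parts. For example, take $p=2$ and $\ell=3$, and let $\mu$ be uniform on the three points $((1,0),k)$. Every $a_j$ equals $-1/3$, so the mean is sticky. The uniform weights satisfy \eqref{eq:on} with probability tending to one, and the limit is $\chi^2_0$ rather than $\chi^2_1$.
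\end{remark}

\appendix
\section{Proofs}
\subsection{Proof of Lemma \ref{lem:bound}}
\begin{proof}
For $(p_i)\in\Omega$, the inequality of arithmetic and geometric means and (b) give
\begin{equation}
\label{eq:amgm}
\prod_i\big\{np_i(1+t_i)\big\}\leqslant\Big\{\sum_ip_i(1+t_i)\Big\}^n\leqslant1 .
\end{equation}
By (a), the weights in (c) satisfy $np_i=(1-t_i)/(1-Q/n)\geqslant(1-t_i)e^{Q/n}$. Hence
\[
Q+\sum_i\log(1-t_i)\;\leqslant\;\log\mathcal R(\Omega)\;\leqslant\;-\sum_i\log(1+t_i).
\]
For $|s|\leqslant1/2$ the Taylor series gives $|\log(1+s)-s+s^2/2|\leqslant|s|^3$. So, by (a) again, $\sum_i\log(1\pm t_i)$ is within $\delta Q$ of $\pm Q-Q/2$. Both ends of the last display are therefore within $\delta Q$ of $-Q/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:wilks}}
\begin{proof}
We first write the constraints in a common form. In cases (i), (ii) and (iii) respectively, let
\[
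Y_i:=F_k(\x_i)-x_0,\qquad Y_i:=P_s(\x_i)-b,\qquad Y_i:=\big(P_s(\x_i)-b,\;h_k(\x_i)\big).
\]
These vectors are i.i.d.\ with mean zero and finite covariance. At $\x_0$, the constraints \eqref{eq:off} or \eqref{eq:on} require each coordinate of $\sum_ip_iY_i$ to vanish, except that in case (iii) the last need only be nonpositive. Any further constraints have the form
\begin{equation}
\label{eq:slack}
\sum_ip_ih_j(\x_i)\leqslant0,\qquad\text{where }a_j<0 .
\end{equation}
Delete each coordinate of $Y_i$ that is almost surely a linear combination of earlier ones. Almost surely this leaves $\Omega_n(\x_0)$ unchanged, because the earlier constraints are equalities and imply the deleted one. Now $Y_i$ has a nonsingular covariance matrix $V$. Its dimension $m$ is $q$ in case (ii) and $q_k$ otherwise. The constraints other than \eqref{eq:slack} read $\sum_ip_iY_i\in D$, where
\[
D:=\begin{cases}\{0\}^{m-1}\times(-\infty,0]&\text{in case (iii) with }q_k=q+1,\\ \{0\}^m&\text{otherwise.}\end{cases}
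\]
If $m=0$, the vectors below are empty and all the $t_i$ are zero.

Next we standardise. By the law of large numbers, $V_n:=n^{-1}\sum_iY_iY_i^\top\to V$, so we may work on the event that $V_n$ is nonsingular. Let $V_n=C_nC_n^\top$ be the Cholesky factorisation, with $C_n$ lower triangular with positive diagonal. By continuity, $C_n$ converges to the Cholesky factor of $V$. Put $y_i:=n^{-1/2}C_n^{-1}Y_i$ and $z:=\sum_iy_i$. Then
\begin{equation}
\label{eq:three}
\sum_iy_iy_i^\top=I_m,\qquad z\xrightarrow{d}Z\sim N(0,I_m),\qquad \max_i\|y_i\|=o_p(1).
\end{equation}
The first statement holds by construction, and the second by the central limit theorem. The third holds because, for every $\epsilon>0$,
\begin{equation}
\label{eq:max}
\pr\Big(\max_{i\leqslant n}\|Y_i\|>\epsilon\sqrt n\Big)\leqslant\epsilon^{-2}E\big[\|Y_1\|^2\,\mathbf 1\{\|Y_1\|>\epsilon\sqrt n\}\big]\to0 .
\end{equation}
The matrix $C_n$ multiplies the last basis vector by a positive number, so $C_nD=D$. Thus $\sum_ip_iY_i\in D$ if and only if $\sum_ip_iy_i\in D$.

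We can now choose the $t_i$. Let $\lambda:=z$ if $D$ is a point, and $\lambda:=(z_1,\ldots,z_{m-1},\max(z_m,0))$ if $D$ is a ray. In either case
\[
\lambda^\top z=\|\lambda\|^2,\qquad \lambda^\top v\leqslant0\ \text{ for all }v\in D,\qquad z-\lambda\in D .
\]
Put $t_i:=\lambda^\top y_i$. By \eqref{eq:three}, $\delta=\max_i|t_i|\leqslant\|z\|\max_i\|y_i\|=o_p(1)$. The three properties of $\lambda$ match the three hypotheses of Lemma \ref{lem:bound}:
\begin{enumerate}
\item[(a)] $\sum_it_i=\lambda^\top z=\|\lambda\|^2=\sum_it_i^2$;
\item[(b)] $\sum_ip_it_i=\lambda^\top\sum_ip_iy_i\leqslant0$ for all $(p_i)\in\Omega_n(\x_0)$;
\item[(c)] $\sum_i(1-t_i)y_i=z-\lambda\in D$, and for each of the finitely many constraints \eqref{eq:slack},
\[
\frac1n\sum_i(1-t_i)h_j(\x_i)\leqslant\frac1n\sum_ih_j(\x_i)+\frac\delta n\sum_i|h_j(\x_i)|=a_j+o_p(1),
\]
which is negative with probability tending to one.
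\end{enumerate}
The lemma therefore applies with probability tending to one, with $Q=\|\lambda\|^2=O_p(1)$, and gives
\[
-2\log\mathcal R_n(\x_0)=\|\lambda\|^2+o_p(1).
\]

If $D$ is a point, the limit in distribution is $\|Z\|^2\sim\chi^2_m$. This proves (i), (ii), and (iii) when $q_k=q$. If $D$ is a ray, then $m=q_k=q+1$ and the limit is $Z_1^2+\cdots+Z_q^2+\max(Z_m,0)^2$. Its law is $\chi^2_{q+1}$ given $Z_m>0$ and $\chi^2_q$ given $Z_m\leqslant0$. Each of these events has probability $1/2$, which proves the rest of (iii).
\end{proof}

\begin{remark}
The consistency theorem of \citet[Theorem 2.2]{BLYW} was not needed, but it too follows from \eqref{eq:amgm}, which uses only (b) and $\delta\leqslant1/2$. Let $x_1,x_2,\ldots$ be i.i.d.\ in $\mathbb R^p$ with mean $x_0$ and finite covariance, and let $\mathcal R_n(x)$ be the Euclidean EL ratio at a fixed $x\neq x_0$. The numbers $t_i:=n^{-1/2}(x_0-x)^\top(x_i-x)$ satisfy (b), and $\delta=o_p(1)$ as in \eqref{eq:max}. Since $\log(1+s)\geqslant s-s^2$ for $|s|\leqslant1/2$, with probability tending to one
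\[
-\log\mathcal R_n(x)\geqslant\sum_it_i-\sum_it_i^2=\sqrt n\,\|x-x_0\|^2+O_p(1).
\]
Hence $\mathcal R_n(x)\to0$ in probability.
\end{remark}

\end{document}
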